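# A Short Proof of Convergence in Integrality Gap for Experimental Design with Chebyshev Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Anitescu place sensors for a Bayesian inverse problem by interpolating the kernel of an integral equation at Chebyshev points, solving a relaxed design problem, and applying sum-up rounding. They prove that, for an analytic kernel, the resulting design approaches the true relaxed minimum as the mesh is refined. We give a short, self-contained proof of this theorem for A- and D-optimal design in any dimension. One application of the mean value theorem expresses the interpolation error and the rounding error through the same quadratic form, and summation by parts controls the latter. The argument also gives an explicit bound on the gap.

**AMS Subject Classification:** 62K05, 90C10, 65D05

## 1. Introduction

Sensor placement asks which $n_0$ of $n$ candidate locations should be observed so that an unknown parameter is estimated as precisely as possible (see [5]). A common approach relaxes this integer program, solves the relaxation with a cheaper model, and rounds the answer. One must then show that the last two steps lose little.

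We work in the setting of Yu and Anitescu [8, 9]. The parameter $u_0$ and the observable $u$ are related by

$$u(x)=\int_{\Omega_{\rm in}}f(x,y)u_0(y)\,dy,\qquad x\in\Omega_{\rm out},$$

where $\Omega_{\rm out}\subset\mathbb R^d$ and $\Omega_{\rm in}\subset\mathbb R^{d'}$ are compact rectangles. They carry regular meshes $x_1,\dots,x_n$ and $y_1,\dots,y_m$, refined in every direction as $n\to\infty$ with $m/n$ constant. The discretized operator is

$$F(i,j)=f(x_i,y_j)\Delta y,\qquad \Delta y=\mu(\Omega_{\rm in})/m,$$

where $\mu$ denotes volume. The prior and the noise are Gaussian, with covariances that are multiples of the identity. Weights $W=\operatorname{diag}(w_1,\dots,w_n)$ then give the posterior covariance

$$\Gamma_{\rm post}(w)=\sigma_{\rm noise}^2(F^TWF+\alpha I)^{-1},\qquad \alpha=\sigma^2_{\rm noise}/\sigma^2_{\rm prior}>0.$$

The leading factor only rescales differences of traces and cancels in differences of log determinants, so we drop it. The objective is $\phi(w)=\Phi(F^TWF)$, where

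$$\Phi(X)=\operatorname{tr}\big((X+\alpha I)^{-1}\big)\quad\text{(A-optimal)},\qquad \Phi(X)=-\log\det(X+\alpha I)\quad\text{(D-optimal)}.$$

The relaxed problem is

$$\min_{w\in S}\phi(w),\qquad S=\Big\{w\in[0,1]^n:\ \sum_i w_i\le n_0\Big\},\tag{1}$$

and the integer program adds the constraint $w\in\{0,1\}^n$. Everything below also holds with the constraint $\sum_i w_i=n_0$.

The method of [8] replaces $F$ by a low-rank matrix $F_s$ obtained from Chebyshev interpolation. It minimizes $\phi_s(w)=\Phi(F_s^TWF_s)$ over $S$ by sequential quadratic programming and then applies *sum-up rounding* (SUR). As in the analysis of [8], let $w^n$ minimize $\phi$ on $S$, let $w^N$ minimize $\phi_s$ on $S$, and let $w^{N,int}$ be the rounding of $w^N$. The main result there [8, Theorem 4.3] is that, for analytic $f$,

$$\big|\phi(w^n)-\phi(w^{N,int})\big|\to0\qquad\text{as }n\to\infty.\tag{2}$$

The proof in [8] compares the leading eigenvalues of $F^TWF$ and $F_s^TWF_s$ one at a time, and controls the rest of the spectrum by a separate trace estimate. This loses a factor equal to the number of interpolation points. To absorb that factor, it derives interpolation rates using Lebesgue constants. The rounding step is taken from the convergence theorem of [9].

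In this paper we prove (2), including the rounding step, from a single linearization of $\Phi$. The tools are classical. The interpolation estimate is the aliasing argument in Trefethen [7, Chapter 4], written for tensor products. Bounding the SUR residual and then summing by parts follows Sager, Bock and Diehl [6]; see [3, 4] for developments of that idea in several dimensions. The derivative of $\Phi$ is standard in design theory, and [8] uses it to compute gradients. Related estimates for design criteria under low-rank or surrogate models appear in [1, 2]. Our contribution is to combine these tools through identity (7) below, which replaces both the spectral analysis of [8] and its appeal to [9].

We treat interpolation in §2 and rounding in §3, and prove the theorem in §4. Time-dependent measurements are covered in §5, and §6 discusses the result. The appendices, which the proof does not use, give a convergence rate and the E-optimal case.

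## 2. Low-rank Approximation with Chebyshev Interpolation

After an affine change of each coordinate, $\Omega_{\rm out}\times\Omega_{\rm in}=[-1,1]^D$ with $D=d+d'$. On axis $\ell$ we use the nodes $\cos(j\pi/\nu_\ell)$, $j=0,\dots,\nu_\ell$. Let $\mathcal I$ be tensor-product polynomial interpolation at these nodes, and put

$$f_s=\mathcal If,\qquad F_s(i,j)=f_s(x_i,y_j)\Delta y,\qquad \epsilon=\|f-f_s\|_\infty .$$

This is the matrix $F_s$ of [8], where each domain has $N\approx c\log n$ nodes. We need only that $\nu=\min_\ell\nu_\ell\to\infty$ as $n\to\infty$. Smoothness and analyticity of $f$ are understood in a neighborhood of the closed rectangle.

**Claim 2.1.** *If $f$ is analytic, or just $C^r$ for an integer $r>D/2$, then $\epsilon\to0$.*

*Proof.* The function $f(\cos\theta_1,\dots,\cos\theta_D)$ is $C^r$, and is $2\pi$-periodic and even in each variable. Its Fourier series therefore has the form $\sum_{k\in\mathbb N_0^D}c_k\prod_\ell\cos(k_\ell\theta_\ell)$. Parseval's identity for its derivatives gives $\sum_k c_k^2(1+|k|^2)^r<\infty$. Since $2r>D$, the Cauchy–Schwarz inequality gives $\sum_k|c_k|<\infty$. Hence $f=\sum_kc_kT_k$ uniformly, where the tensor Chebyshev polynomials are defined by

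$$T_k(\cos\theta_1,\dots,\cos\theta_D)=\prod_\ell\cos(k_\ell\theta_\ell).$$

The value $\cos(k_\ell j\pi/\nu_\ell)$ is even and $2\nu_\ell$-periodic in $k_\ell$. So $T_k$ agrees at all nodes with $T_{k'}$, where $k'_\ell=\operatorname{dist}(k_\ell,2\nu_\ell\mathbb Z)\le\nu_\ell$. Thus $\mathcal IT_k=T_{k'}$, and $k'=k$ when $\max_\ell k_\ell\le\nu$. The operator $\mathcal I$ uses finitely many point values, so it may be applied term by term. As $|T_k|\le1$, we obtain

$$\epsilon=\Big\|\sum_kc_k(T_k-T_{k'})\Big\|_\infty\le2\sum_{\max_\ell k_\ell>\nu}|c_k|\to0.\tag{3}$$

∎

## 3. Sum-up Rounding

Given $w\in[0,1]^n$ and a list of indices $i_1,\dots,i_J$, SUR starts from $R_0=0$ and sets

$$z_{i_k}=\begin{cases}1,&R_{k-1}+w_{i_k}\ge\frac12,\\0,&\text{otherwise},\end{cases}\qquad R_k=R_{k-1}+w_{i_k}-z_{i_k}.$$

If $R_{k-1}\in[-\frac12,\frac12)$, then $R_{k-1}+w_{i_k}\in[-\frac12,\frac32)$, and so $R_k\in[-\frac12,\frac12)$. By induction this holds for every $k$. We use only the weaker bound

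$$|R_k|=\Big|\sum_{j\le k}(w_{i_j}-z_{i_j})\Big|\le1.\tag{4}$$

Suppose the mesh is partitioned into $K$ lists, each satisfying (4). Let $L$ be the sum, over all lists, of the distances between successive points, and put

$$\delta=(K+L)/n.$$

Two versions of SUR are referred to in [8], and $\delta\to0$ for both.

- **Basic SUR.** There is one list, which runs through the mesh column by column. If a column has $n_{\rm each}$ points, there are $n/n_{\rm each}$ columns. Traversing a column and jumping to the next each add at most $\operatorname{diam}\Omega_{\rm out}$ to $L$. Hence
$$\delta\le\frac1n+\frac{2\operatorname{diam}\Omega_{\rm out}}{n_{\rm each}}\to0.\tag{5}$$

- **Two-level SUR.** We take the scheme of [9] in the following general form. The mesh is divided into $o(n)$ blocks whose largest diameter $h$ tends to zero, and each block is rounded as a list, in any order. We also allow $o(n)$ leftover points to be rounded arbitrarily, since a one-point list always satisfies (4). Then $K=o(n)$ and $L\le nh$, so $\delta\to0$. The residual may also be carried between blocks: each partial sum in (4) is then a difference of two numbers in $[-\frac12,\frac12)$, and the bound still holds.

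From now on, "rounding" means either version.

**Claim 3.1.** *Let $z$ be the rounding of $w\in[0,1]^n$. If real numbers $q_1,\dots,q_n$ satisfy $|q_i|\le B$ and $|q_i-q_j|\le B|x_i-x_j|$ for all $i,j$, then*

$$\Big|\sum_{i=1}^n(w_i-z_i)q_i\Big|\le Bn\delta.$$

*Proof.* On each list, summation by parts gives

$$\sum_{k=1}^J(w_{i_k}-z_{i_k})q_{i_k}=R_Jq_{i_J}+\sum_{k=1}^{J-1}R_k\,(q_{i_k}-q_{i_{k+1}}).$$

Applying (4) and adding over the lists gives the bound $B(K+L)$. ∎

## 4. Error Analysis – A Bound on the Integrality Gap

Let $f$ be as in Claim 2.1. Since $f$ is $C^1$ on a compact rectangle, there is a constant $M$ with

$$|f(x,y)|\le M,\qquad|f(x,y)-f(x',y)|\le M|x-x'|.$$

Set $p=2$ for A-optimal design and $p=1$ for D-optimal design, and define

$$\kappa=\alpha^{-p}\mu(\Omega_{\rm in})^2\,\frac nm,\qquad \eta=\kappa\,\epsilon\,(2M+\epsilon).$$

The constants $M$ and $\kappa$ do not depend on $n$ or on the interpolation nodes.

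### 4.1 Comparison of the Two Objectives

**Claim 4.1.** *For every $w\in[0,1]^n$ with rounding $z$,*

$$|\phi(w)-\phi_s(w)|\le\eta,\qquad|\phi(z)-\phi_s(w)|\le\eta+2\kappa M^2\delta.\tag{6}$$

*Proof.* Let $a_i$ and $b_i$ be the $i$-th columns of $F^T$ and $F_s^T$. For $v\in\{w,z\}$ put

$$X=\sum_iv_ia_ia_i^T,\qquad Y=\sum_iw_ib_ib_i^T,$$

so that $\phi(v)=\Phi(X)$ and $\phi_s(w)=\Phi(Y)$. For $0\le t\le1$ the matrix $Z_t=tX+(1-t)Y$ is positive semidefinite. The usual formulas for the derivatives of an inverse and a log determinant give

$$\frac{d}{dt}\Phi(Z_t)=\operatorname{tr}\big((Z_t+\alpha I)^{-p}(Y-X)\big).$$

By the mean value theorem, $\Phi(X)-\Phi(Y)=\operatorname{tr}(G(Y-X))$ for a symmetric matrix $G=(Z_t+\alpha I)^{-p}$ of spectral norm at most $\alpha^{-p}$. With $Q(a)=a^TGa$, this reads

$$\phi(v)-\phi_s(w)=\sum_iw_i\big(Q(b_i)-Q(a_i)\big)+\sum_i(w_i-v_i)\,Q(a_i).\tag{7}$$

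For all $a,b\in\mathbb R^m$,

$$|Q(a)-Q(b)|=|(a-b)^TG(a+b)|\le\alpha^{-p}m\,\|a-b\|_\infty\|a+b\|_\infty .$$

We apply this to the pairs $(a_i,b_i)$, $(a_i,0)$ and $(a_i,a_j)$. Because $\alpha^{-p}m(\Delta y)^2=\kappa/n$, we get

$$|Q(a_i)-Q(b_i)|\le\frac\eta n,\qquad|Q(a_i)|\le\frac{\kappa M^2}n,\qquad|Q(a_i)-Q(a_j)|\le\frac{2\kappa M^2}n|x_i-x_j|.$$

The first sum in (7) is therefore at most $\eta$ in absolute value. The second sum vanishes when $v=w$. When $v=z$, Claim 3.1 with $q_i=Q(a_i)$ and $B=2\kappa M^2/n$ bounds it by $2\kappa M^2\delta$. ∎

### 4.2 Convergence of the Rounded Design

**Theorem 4.2.** *Let $f$ be analytic on $\Omega_{\rm out}\times\Omega_{\rm in}$, or just $C^r$ for an integer $r>(d+d')/2$. For A- and D-optimal design, and for any choice of the minimizers $w^n$ and $w^N$,*

$$\big|\phi(w^n)-\phi(w^{N,int})\big|\le2\kappa\big(\epsilon(2M+\epsilon)+M^2\delta\big)\to0\qquad\text{as }n\to\infty.\tag{8}$$

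*Proof.* By the first inequality in (6), $\phi$ and $\phi_s$ differ by at most $\eta$ on $S$, and hence so do their minima:

$$|\phi(w^n)-\phi_s(w^N)|\le\eta.$$

The second inequality in (6), with $w=w^N$, gives

$$|\phi_s(w^N)-\phi(w^{N,int})|\le\eta+2\kappa M^2\delta.$$

Adding these proves the bound. Finally, $\epsilon\to0$ by Claim 2.1 and $\delta\to0$ by §3. ∎

## 5. Time-dependent Measurements

In the space-time model of [8, §5.1], each sensor reports at fixed times $t_1,\dots,t_{n_t}$, with a fixed temporal precision matrix $P$. The matrix $F^TWF$ becomes $\sum_iw_iF_i^TPF_i$, where $F_i(k,j)=f(x_i,y_j,t_k)\Delta y$. Assume that each $f(\cdot,\cdot,t_k)$ is as in Theorem 4.2, and define

$$f^{(k)}=\sum_{l=1}^{n_t}P^{1/2}(k,l)\,f(\cdot,\cdot,t_l).$$

Let $a_i^{(k)}$ and $b_i^{(k)}$ be the vectors of §4.1 for the kernel $f^{(k)}$. Then $F_i^TPF_i=\sum_ka_i^{(k)}(a_i^{(k)})^T$. Since $\mathcal I$ is linear, the interpolated model has the same form with $b_i^{(k)}$.

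Identity (7) therefore holds with an additional sum over $k$, and each term is estimated as before. Thus (8) holds with the bound multiplied by $n_t$, and with $M$ and $\epsilon$ maximized over the kernels $f^{(k)}$.

## 6. Discussion

The argument is short because it needs no information about $G$ beyond symmetry and a norm bound. In particular, the rank of $F_s$ plays no role. The first inequality in (6) is $\mathcal O(\epsilon)$, where [8] obtains $\mathcal O(N\epsilon)$, so convergence of the interpolants suffices and no rate is needed. For $d=d'$, Theorem 4.2 also includes the $C^{d+1}$ kernels discussed in [8, §4.2].

Basic SUR is sufficient in every dimension, and it respects the budget. Indeed, $|\sum_iw_i-\sum_iz_i|\le\frac12$ and $n_0$ is an integer, so $w\in S$ implies $z\in S$. The integer optimum then lies between $\phi(w^n)$ and $\phi(w^{N,int})$, and (8) bounds the distance to that optimum as well.

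As in [8], the theorem concerns a minimizer of the interpolated problem and does not address convergence of the iteration that computes it. If a solver stops at a feasible point within $\tau$ of $\min_S\phi_s$, the same proof gives the bound in (8) with $\tau$ added.

## Appendix A. A Rate for Analytic Kernels

If $f$ is analytic, then by compactness $f(\cos\theta_1,\dots,\cos\theta_D)$ extends to a bounded holomorphic function near $\{\max_\ell|\operatorname{Im}\theta_\ell|\le\beta\}$ for some $\beta>0$. Shifting the contours in the Fourier integrals gives $|c_k|\le Ce^{-\beta(k_1+\dots+k_D)}$, so $\epsilon=\mathcal O(e^{-\beta\nu})$ by (3). For basic SUR on a mesh with $n=n_{\rm each}^d$, estimates (5) and (8) yield

$$0\le\phi(w^{N,int})-\phi(w^n)=\mathcal O\big(e^{-\beta\nu}+n^{-1/d}\big).$$

In particular, when $d=d'=1$ and $N=\nu+1\ge\beta^{-1}\log n$, the gap is $\mathcal O(1/n)$.

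## Appendix B. E-optimal Design

The E-optimal objective is $1/(\alpha+\lambda_{\min}(F^TWF))$. For every $w\in[0,1]^n$,

$$0\le\lambda_{\min}(F^TWF)\le\frac{\operatorname{tr}(F^TWF)}m\le nM^2(\Delta y)^2=\mathcal O(1/n).$$

All designs therefore have objective value $1/\alpha+\mathcal O(1/n)$, uniformly in $w$, and (2) holds for this criterion too.
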